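# The cost of restarts in the modified Erlang loss system with fixed-length secondary packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modified Erlang loss system, primary users have preemptive priority on $c$ channels and secondary users queue for the channels left over. If interrupted secondary users resume their service, the system is known to be stable exactly when their load is below the mean number $\Delta$ of leftover channels. We ask what happens if they must start again. We assume Poisson inputs, secondary packets of unit length, and a primary service time $S$ with finite mean. The threshold is then $\Delta-\omega$, where $\omega>0$ is given by a variational formula. First-come-first-served attains the largest throughput of any policy, even one that knows the future. We then fix the law of $S$ and let $c\to\infty$, with primary load per channel tending to $\alpha\in(0,1)$. If $S$ is integer valued, $\omega$ stays bounded. Otherwise $\omega$ has exact order $(\log c)^{3/2}$, and its leading term depends on $S$ only through $\mathsf P(S\notin\mathbb Z)/\mathsf ES$.

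## 1. Introduction

In a cognitive wireless network, a secondary user must give up its channel when a primary user needs it. Morozov, Rogozin, Nguyen and Phung-Duc [1] model this by an Erlang loss system for the primary users, together with an infinite buffer for the secondary users. They prove that the system is stable if and only if
$$\rho_2<\Delta,\tag{1}$$
where $\rho_2$ is the secondary load and $\Delta$ is the mean number of channels free of primary users. This condition involves only the mean service times. It rests on the assumption that an interrupted transmission resumes where it stopped.

A packet that is cut off, however, usually has to be sent again in full. Interruptions are also frequent: when the buffer is long, every accepted primary user causes one. How many channels do these restarts cost, and is the answer still insensitive to the primary service time distribution?

For one server, preemptive-repeat priority goes back to Gaver [2] and Avi-Itzhak [3]. Restarts on a single unreliable resource are studied further in [4, 5]. He, Xie and Zhao [6] treat a preemptive-repeat queue in which transfers between classes make the low-priority service rates irrelevant to stability. Models with resampled exponential service times cannot show the effect, because repeating and resuming then give the same queue-length process. We know of no earlier answer for the multichannel system.

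In this paper the secondary packets have a fixed length. We first find the exact stability threshold $\Delta-\omega$ for every $c$. The use of a saturated system follows Baccelli and Foss [7], and we count the loss in wasted servers as in [8]. Our main result gives the asymptotics of $\omega$ when $c\to\infty$ and the primary users occupy a fixed fraction $\alpha\in(0,1)$ of the channels. The loss is bounded if primary service times are multiples of the packet length. For every other fixed distribution with finite mean, it has order $(\log c)^{3/2}$.

The exponent comes from up-right matching of random points, which Karp, Luby and Marchetti-Spaccamela [9] introduced to study bin packing. We use the bounds for that problem due to Shor [10], Leighton and Shor [11], and Rhee and Talagrand [12]. Our contribution is an asymptotically exact reduction of the queueing problem to it.

Section 2 describes the model and the results we quote. Section 3 gives the stability criterion, Section 4 treats many servers, and Section 5 concludes.

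## 2. Description of the system

There are $c$ identical servers and two independent Poisson inputs with rates $\lambda_1,\lambda_2>0$. Put $\lambda=\lambda_1+\lambda_2$.

Class-1 customers, or *calls*, have i.i.d. service times distributed as $S>0$, with $\rho_1=\lambda_1\mathsf ES<\infty$. A call is lost if it finds $c$ calls in service. Let $Q_1(t)$ be the right-continuous number of calls in service, and put $I(t)=c-Q_1(t)$. If $B$ is Erlang's loss probability, the stationary mean of $I$ is
$$\Delta=c-\rho_1(1-B).$$

Class-2 customers, or *packets*, have service time 1, so $\rho_2=\lambda_2$. They are served first-come-first-served (FCFS): at time $t$ the $I(t)$ oldest packets are in service, or all packets if there are fewer. A packet leaves at time $t+1$ once it has been in service throughout $[t,t+1)$. The work done in an interrupted attempt is lost.

As in [1], the system regenerates when an arrival finds it empty. It is *positive recurrent* if the regeneration period $T$ has finite mean.

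Extend the class-1 input to the whole line. Let $N(t)$ be the number of calls that would be in progress with infinitely many servers, so $N(t)$ is Poisson with mean $\rho_1$. The process $N$ vanishes at arbitrarily early and arbitrarily late times. Running the loss system from its zeros gives a stationary version $Q_1\le N$, which is ergodic under every nonzero shift. The initially empty version agrees with it after a finite time. We use the stationary version unless stated otherwise.

A *packing* is a family of intervals $[t,t+1)$, with repetitions allowed, in which each point $x$ is covered at most $I(x)$ times. Let $M(a,b)$ be the largest size of a packing inside $[a,b)$. At most $c$ intervals cover any point, so for $a<b<d$,
$$M(a,b)+M(b,d)\le M(a,d)\le M(a,b)+M(b,d)+c.\tag{2}$$
By Kingman's subadditive ergodic theorem, $M(0,t)/t$ converges almost surely and in mean to a constant $\lambda^*$. By (2),
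$$\lambda^*t-c\le \mathsf EM(0,t)\le\lambda^*t.\tag{3}$$
We define $\omega=\Delta-\lambda^*$.

We quote three results.

**Concentration** (Wu [13]). Let $\Phi$ be a function of a Poisson process whose mean number of points is at most $m$. If adding a point changes $\Phi$ by at most 1, then
$$\mathsf P(|\Phi-\mathsf E\Phi|>y)\le2\exp\{-y^2/(2m+2y)\}.\tag{4}$$
Take at most $q$ such variables, where $q\ge2$, with any dependence among them. A union bound gives
$$\max_j|\Phi_j-\mathsf E\Phi_j|\le C\big(\sqrt{m\log q}+\log q\big),\tag{5}$$
both in expectation and with probability at least $1-2/q$.

**Up-right matching** [10, 11, 12]. A *down-set* in $[0,1)^2$ is a set that contains, with each point, all points below it and to its left. Let $\xi_m$ be the difference of two independent Poisson processes of intensity $m$ on the square, and put
$$u(m)=\mathsf E\max_{V\text{ down-set}}\xi_m(V).$$
Match as many plus points as possible to distinct minus points below and to the left of them. By Hall's theorem, the maximum above is the number of plus points left unmatched. The cited bounds, in Poisson form, state that
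$$u(m)\asymp\sqrt m\,(\log m)^{3/4},\qquad m\to\infty.\tag{6}$$
Here $\asymp$ means that the ratio stays between two positive constants. The function $u$ is continuous, and it is nondecreasing by Jensen's inequality.

**Random words** (Johansson [14]). Take a uniform random word of length $w$ over $n$ ordered letters, with $w\asymp n^2$ and $n\to\infty$. Its longest weakly increasing subsequence has length
$$w/n+2\sqrt w+o_{\mathsf P}(n).\tag{7}$$
This is needed only for Theorem 2(iii).

## 3. Stability analysis

**Theorem 1.** *For unit-length packets, every $c\ge1$ and every $S$ with finite mean, the following hold.*

*(i) The system is positive recurrent if and only if $\rho_2<\Delta-\omega$.*

*(ii) If the buffer initially holds infinitely many packets, FCFS completes exactly $M(0,t)$ of them by time $t$. No policy for serving the packets completes more, even if it knows all future calls.*

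*(iii) $\displaystyle\omega\ge\frac{\lambda_1(1-B)^2}{2(\lambda_1+\Delta)}>0$.*

*Proof.* We begin with a comparison. Suppose packets arrive at times $a_1\le a_2\le\cdots$, and let $t_n$ be the start of the successful FCFS attempt of packet $n$. Then $t_n$ is the least $t\ge a_n$ such that
$$\#\{m<n:t_m+1>x\}<I(x)\quad\text{for all }x\in[t,t+1).\tag{8}$$
Take any packing with starting points $t'_1\le t'_2\le\cdots$ and $t'_n\ge a_n$. We claim that $t_n\le t'_n$ for all $n$.

Let $x\in[t'_n,t'_n+1)$. Every interval with index $m\le n$ and $t'_m+1>x$ covers $x$. Hence fewer than $I(x)$ indices $m<n$ satisfy $t'_m+1>x$. If $t_m\le t'_m$ for all $m<n$, then $t=t'_n$ satisfies (8). The claim follows by induction.

The successful attempts of any policy form a packing. Taking all $a_n=0$ therefore proves (ii).

*Sufficiency in (i).* Suppose $\lambda_2<\lambda^*$, and choose $L$ with $\mathsf EM(0,L)>\lambda_2L$. Start at time 0 with stationary calls and no packets, and fix $t>0$. Extend the class-2 input to the whole line. For $k\ge1$, let $A_k$ be the number of class-2 arrivals in the block $[t-kL,t-(k-1)L)$, and let $M_k$ be the largest size of a packing in that block. Consider the event
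$$E=\{N(t)=0,\ \ A_1+\dots+A_k\le M_1+\dots+M_{k-1}\text{ for all }k\ge1\}.$$
Its probability $\delta$ does not depend on $t$.

By the ergodic theorem, $\sum_{j<k}M_j-\sum_{j\le k}A_j\to\infty$. So for some $K$ the event
$$\{N(t)=0,\ \ A_{K+1}+\dots+A_k\le M_1+\dots+M_{k-1}\text{ for all }k>K\}$$
has positive probability. It is independent of $\{A_1=\dots=A_K=0\}$, and the two together imply $E$. Thus $\delta>0$.

On $E$, each packet arriving in $[0,t)$ can be given its own interval in a later block, by treating the latest arrivals first. Sorting these intervals keeps $t'_n\ge a_n$. By the comparison, the FCFS system is empty at time $t$. The expected number of regenerations in $[0,t]$ is therefore at least $\lambda\delta t$ for every $t$. The elementary renewal theorem gives $\mathsf ET<\infty$.

*Necessity in (i).* If $\mathsf ET<\infty$, packets leave at rate $\lambda_2$. Each regeneration period ends with an exponential empty period, which is longer than 1 with probability $e^{-\lambda}$. In each such period we can add one interval to the packing formed by the successful attempts. Hence $\lambda^*\ge\lambda_2+e^{-\lambda}/\mathsf ET>\lambda_2$.

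*Part (iii).* Consider the saturated system of (ii) on $[0,L]$. Attempts begin only at time 0 and at departures. The number $\nu$ of these instants satisfies $\mathsf E\nu\le1+(\lambda_1+\Delta)L$. Let $a(t)$ be the time since the last such instant before $t$. A call accepted at time $t$ destroys at least $a(t)$ units of work. Since calls arrive as a Poisson process,
$$\Delta L-\mathsf EM(0,L)\ge\lambda_1\mathsf E\int_0^La(t)\mathbf 1(I(t)\ge1)\,dt.$$
Let $f_i$ be the time during which $I\ge1$ in the $i$th gap between these instants. The integral is at least $\sum f_i^2/2\ge(\sum f_i)^2/(2\nu)$. Also $\mathsf E\sum f_i=(1-B)L$. By the Cauchy–Schwarz inequality, the mean of the integral is at least $(1-B)^2L^2/(2\mathsf E\nu)$. Divide by $L$ and let $L\to\infty$. ∎

**Remark 1.** For $c=1$, an exponential idle period holds $1/(e^{\lambda_1}-1)$ packets on average. This gives the classical threshold $\lambda^*=\lambda_1/[(1+\rho_1)(e^{\lambda_1}-1)]$, which is insensitive to the law of $S$.

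To estimate $\omega$ we need the dual of the packing problem. For an integer $L\ge1$, call a finite set $U\subset[0,L)$ a *cut* if it meets $[t,t+1)$ for every $t\in[0,L-1]$. Equivalently, $U$ meets $[0,1)$ and $[L-1,L)$, and consecutive points of $U$ are at most 1 apart. The *weight* of $U$ is $\sum_{x\in U}I(x)$. The next lemma is the standard duality for interval matrices [15], with a proof for continuous time.

**Lemma 1.** *$M(0,L)$ equals the least weight of a cut.*

*Proof.* Every interval of a packing contains a point of any given cut. So $M(0,L)$ is at most the weight of that cut.

For the converse, let $F(t)$ be the least weight of a finite set meeting $[r,r+1)$ for all $r\in[0,t]$. Put $F(t)=0$ for $t<0$. The function $F$ is integer valued and nondecreasing. A point $x\ge0$ meets all the intervals with $r\in(x-1,x]$, so
$$F(x)-F(x-1)\le I(x).$$
Since $I$ is right-continuous, $F_+(x)=F(x+)$ satisfies the same inequality. Start intervals at the jumps of $F_+$ in $[0,L-1]$, with multiplicity. They form a packing of size $F_+(L-1)\ge F(L-1)$. ∎

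## 4. Many-server analysis

Throughout this section the law of $S$ is fixed, with $\mathsf ES<\infty$, and
$$c\to\infty,\qquad\rho_1/c\to\alpha\in(0,1).\tag{9}$$
Then $\lambda_1\asymp c$ and $\Delta\sim(1-\alpha)c$, and $B$ is exponentially small in $c$. Constants may depend on $\alpha$ and on the law of $S$.

Let $m_c$ be the least solution of $u(m)=c$, and put
$$\ell(c)=c^2/m_c.$$
This function does not depend on the queueing model. By (6), $\ell(c)\asymp(\log c)^{3/2}$.

**Theorem 2.** *Let packets have unit length, assume (9), and put $p=\mathsf P(S\notin\mathbb Z)$.*

*(i) If $p>0$, then*
$$\omega\sim\frac{\alpha}{4(1-\alpha)}\cdot\frac{p}{\mathsf ES}\cdot\ell(c).$$
*In particular, $\omega\asymp(\log c)^{3/2}$.*

*(ii) If $p=0$, then $\omega\asymp1$.*

*(iii) If $S=1$ almost surely, then $\omega\to\alpha/(1-\alpha)$.*

The proof compares the best cut with the cut formed by the integers. A cut may drift backwards relative to the integers in order to visit times when many calls are present. Each full unit of drift costs one extra point, of weight about $\Delta$. The gain from one unit of drift is an up-right matching discrepancy.

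### 4.1. Reduction to staircases

For integers $a<b$, put
$$Z(a,b)=\sum_{k=a}^{b-1}I(k)-M(a,b).$$
The integers form a cut, so $0\le Z(a,b)\le c(b-a)$. By (2), $Z$ is subadditive, and $Z(0,L)\le Z(0,L')+c$ for $L\le L'$. By (3),
$$\omega L\le\mathsf EZ(0,L)\le\omega L+c.\tag{10}$$

Call $[k,k+1)$ *row* $k$. A *staircase* on rows $a,\dots,b-1$ is a set of points $k+x_k$ with $1>x_a\ge\dots\ge x_{b-1}\ge0$. Define
$$H(a,b)=\max_{\text{staircases}}\ \sum_{k=a}^{b-1}\big[N(k+x_k)-N(k)\big].\tag{11}$$

Let $G(L,\varepsilon)$ be the event that $Q_1=N$ on $[0,L]$, no call begins or ends at an integer, and $|I(k)-\Delta|\le\varepsilon\Delta$ for $k=0,\dots,L$. The first condition fails only if $Q_1(0)<N(0)$ or a call is lost in $[0,L]$. This has probability at most $\rho_1B+\lambda_1BL$. Together with (4), this shows that $G(L,\varepsilon)$ fails with exponentially small probability when $\varepsilon$ is fixed and $L=O(c)$.

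**Lemma 2.** *On $G(L,\varepsilon)$ the following hold.*

*(a) If $0\le a'\le a<b\le b'\le L$, then $H(a,b)\le H(a',b')+2\varepsilon\Delta$.*

*(b) For some $j\ge1$ there are integer intervals $[a_i,b_i)\subset[0,L)$, $i=1,\dots,j$, with $\sum_i(b_i-a_i-1)=L-1$ and*
$$Z(0,L)\le\sum_{i=1}^jH(a_i,b_i)-(j-1)(1-\varepsilon)\Delta.$$

*(c) If $L=Kn$ with $K,n$ integers, then*
$$Z(0,L)\ge\sum_{i=1}^KH((i-1)n,in)-(K-1)(1+\varepsilon)\Delta.$$

*Proof.* (a) Extend a staircase by taking $x_k$ close to 1 in the earlier rows and $x_k=0$ in the later rows. Its sum changes by $N(a)-N(a')\ge-2\varepsilon\Delta$.

(b) Take a cut of least weight. It meets every row. Two consecutive points either share a row, or lie in adjacent rows with nonincreasing fractional parts. Split the cut between each two consecutive points that share a row. This gives $j$ staircases, which together use every row, with $j-1$ repetitions in all. Hence $\sum_i(b_i-a_i)=L+j-1$. Now sum the identity
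$$I(k+x)=I(k)-[N(k+x)-N(k)]$$
over the cut, and apply Lemma 1.

(c) Take an optimal staircase in each of the $K$ blocks, and add the points $n,2n,\dots,(K-1)n$. The result is a cut. The same identity bounds its weight. ∎

### 4.2. A local property of up-right matching

Arrivals and departures of calls are dependent. The next lemma shows that independence within narrow strips is enough. Its lower bound uses the diagonal construction familiar from Hammersley [16].

**Lemma 3.** *(a) If $m\to\infty$ and $m'/m\to t>0$, then $u(m')/u(m)\to\sqrt t$.*

*(b) Fix $\delta\in(0,1]$. Let $\eta_m$ be a random signed point configuration whose restriction to each vertical strip of width at most $\delta$ has the same law as that of $\xi_m$. Then $\mathsf E\max_V\eta_m(V)\sim u(m)$.*

*Proof.* Put $v(m)=\mathsf E\max_V\eta_m(V)$ and $g(m)=u(m)/\sqrt m$. By (6), $g(m)\to\infty$. For a rectangle $R$ of width at most $\delta$, the variable $X(R)=\max_V\eta_m(V\cap R)$ has mean $u(m|R|)$.

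For $0<a<\delta$, place $\lfloor1/a\rfloor$ squares of side $a$ corner to corner along a descending diagonal, starting at the left edge. Take an optimal down-set inside each square, and add the whole region beneath the squares. The union is a down-set, and the added region contributes mean zero. Therefore
$$v(m)\ge\lfloor1/a\rfloor u(a^2m)\ge(1-a)\sqrt m\,g(a^2m).\tag{12}$$
The case $\eta_m=\xi_m$ gives
$$g(a^2m)\le g(m)/(1-a),\qquad 0<a<1.\tag{13}$$

For an upper bound, fix $t>0$ and an integer $K>\max(1/\delta,1/t)$. Divide the square into $K$ equal vertical strips, and let $V$ be a down-set. In strip $i$, enclose the descending boundary of $V$ in a rectangle $R_i$ of width $1/K$, rounding its top and bottom outwards to multiples of $K^{-2}$. Let $R_i'$ be the part of the strip beneath $R_i$. Then
$$\eta_m(V)\le\sum_i\big[X(R_i)+\eta_m(R_i')\big].$$
The heights of the $R_i$ sum to at most $1+2/K$, so $\sum_i\sqrt{|R_i|}\le\sqrt{1+2/K}$.

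The number of possible rectangles depends only on $K$. By (5), replacing all the variables by their means costs at most $C_K\sqrt m$ in expectation, for $m\ge1$. Since $|R_i|\le1/K$, inequality (13) gives $g(m|R_i|)\le g(tm)/(1-(tK)^{-1/2})$. Hence
$$\frac{v(m)}{\sqrt m}\le\frac{\sqrt{1+2/K}}{1-(tK)^{-1/2}}\,g(tm)+C_K.\tag{14}$$

Take $v=u$, and let $m\to\infty$ and then $K\to\infty$. We get $\limsup g(m)/g(tm)\le1$ for every $t>0$. Applying this also to $1/t$ gives $g(tm)\sim g(m)$. As $u$ is monotone, (a) follows. Part (b) follows from (14) with $t=1$, and from (12) with $a$ arbitrarily small. ∎

### 4.3. The gain of one staircase

**Lemma 4.** *(a) If $p=0$ and $1\le n\le c$, then $\mathsf P\big(H(0,n)>Cc^{2/3}n^{1/3}\big)\le2e^{-n}$ for a constant $C$.*

*(b) If $p>0$, $n=o(c)$ and $u(p\lambda_1n)\asymp c$, then $\mathsf EH(0,n)\sim u(p\lambda_1n)$.*

*(c) If $S=1$ and $n\asymp c$, then $H(0,n)=2\sqrt{\lambda_1n}+o_{\mathsf P}(c)$.*

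*Proof.* For (a) and (b), put $\theta=c^{2/3}n^{1/3}$ and $r=\lceil(c/n)^{1/3}\rceil$. Then $c/r$, $rn$ and $\sqrt{crn}$ are all $O(\theta)$. So (5) gives the following fact.

$(*)$ Among $e^{O(rn)}$ Poisson variables with means $O(c)$, the largest deviation from the mean is $O(\theta)$, both in expectation and with probability at least $1-2e^{-n}$.

The sum in (11) counts arrivals minus departures of the infinite-server system in $\bigcup_k(k,k+x_k]$. We split it according to the length of the call.

*Step 1: calls of integer length.* The arrival and departure times of such a call have the same fractional part. Let $N_k(J)$ count these calls that are in progress at the integer time $k$ and have fractional part in $J$. It is Poisson with mean $\rho^0|J|$, where $\rho^0=\lambda_1\mathsf E[S;S\in\mathbb Z]\le\rho_1$.

These calls contribute $N_{k+1}((0,x_k])-N_k((0,x_k])$ in row $k$. With $x_n=0$, their total contribution is
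$$\sum_{k=1}^nN_k((x_k,x_{k-1}])-N_0((0,x_0]).\tag{15}$$
The intervals $(x_k,x_{k-1}]$ are disjoint, so the terms of the sum are independent. For a fixed staircase, (15) is thus a difference of two Poisson variables with the same mean $\rho^0x_0$.

Round each $x_k$ down to a multiple of $1/(rn)$. There are at most $4^{rn}$ rounded staircases. The rounding error is at most the number of arrivals and departures in $n$ intervals of length $1/(rn)$, which are determined by the rounded staircase. Each of these two counts is Poisson with mean at most $\lambda_1/r=O(\theta)$.

By $(*)$, the largest absolute value of (15) over all staircases is $O(\theta)$, both in expectation and with probability at least $1-2e^{-n}$. This proves (a).

*Step 2: transfer to the square.* Suppose $p>0$. Choose $\delta>0$ with $p_\delta=\mathsf P(\operatorname{dist}(S,\mathbb Z)>\delta)>0$. A call is *far* if $\operatorname{dist}(S,\mathbb Z)>\delta$, and *near* if $0<\operatorname{dist}(S,\mathbb Z)\le\delta$.

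Map an arrival or departure at time $k+x\in[0,n)$ to the point $(x,(k+Y)/n)$, using a fresh uniform variable $Y$ on $[0,1)$ each time. Give arrivals a plus sign and departures a minus sign. A staircase sum is then the signed count in the down-set
$$\bigcup_k\,[0,x_k]\times[k/n,(k+1)/n).\tag{16}$$

For near calls, the points of each sign form a homogeneous Poisson process $\Pi$ of intensity $m'=(p-p_\delta)\lambda_1n$. By the triangle inequality and Jensen's inequality, their largest absolute contribution has mean at most
$$2\,\mathsf E\sup_V\big|\Pi(V)-m'|V|\big|\le2\,\mathsf E\max_V|\xi_{m'}(V)|\le4u(m').$$

Let $\eta$ be the signed configuration of the far calls. Each sign has intensity $p_\delta\lambda_1n$. No far call has both of its points in one vertical strip of width at most $\delta$. In such a strip, the two signs come from disjoint parts of the marked Poisson input, so they are independent. Lemma 3(b) gives
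$$\mathsf E\max_V\eta(V)\sim u(p_\delta\lambda_1n).$$

*Step 3: restriction to staircases.* We show that maximizing $\eta$ only over the sets (16) loses $O(\theta)$ in expectation. Divide the square into $(rn)^2$ equal cells. Given a down-set $V$, let $V_1$ be the union of the cells contained in $V$. There are at most $4^{rn}$ possibilities for $V_1$.

On each ascending diagonal of cells, $V\setminus V_1$ can meet only the first cell outside $V_1$. Thus $V\setminus V_1$ lies in a set determined by $V_1$, of area at most $2/(rn)$. The number of plus points in that set is Poisson with mean at most $2\lambda_1/r$.

Next, round the height of each column of $V_1$ down to a multiple of $1/n$, and call the result $V_2$. Almost surely, $\eta(V_2)$ is the contribution of the far calls to some staircase. The set $V_1\setminus V_2$ has area at most $1/n$. So $\eta(V_1\setminus V_2)$ is a difference of two Poisson variables with equal means at most $\lambda_1$. By $(*)$, the maximum of $\eta(V)-\eta(V_2)$ has mean $O(\theta)$.

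Combining the three steps,
$$\big|\mathsf EH(0,n)-\mathsf E\max_V\eta(V)\big|\le4u((p-p_\delta)\lambda_1n)+O(\theta).$$
In (b) we have $\theta=o(c)$. By Lemma 3(a), every limit point of $\mathsf EH(0,n)/u(p\lambda_1n)$ lies within $4\sqrt{1-p_\delta/p}$ of $\sqrt{p_\delta/p}$. Letting $\delta\to0$ proves (b).

*Step 4: the case $S=1$.* Now (15) is the whole staircase sum, and $N_0,\dots,N_n$ are independent Poisson processes of rate $\lambda_1$. Fix $x_0=x>0$. List the points of $N_1,\dots,N_n$ in $(0,x]$ in decreasing order, and record the index of each. This gives a uniform word over $n$ letters, whose length is Poisson with mean $\lambda_1nx$.

The maximum of the sum over $k$ in (15) is the length of the longest weakly increasing subsequence of this word. By (7), it equals $\lambda_1x+2\sqrt{\lambda_1nx}+o_{\mathsf P}(c)$. The subtracted term equals $\lambda_1x+o_{\mathsf P}(c)$. Both quantities are monotone in $x$, so these estimates are uniform in $x$. Maximizing over $x$ proves (c). ∎

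### 4.4. Balancing gain and cost

**Lemma 5.** *Suppose that $1\le n_1\le c$ and $\mathsf P(H(0,n_1)>\Delta/4)=o(1/c)$.*

*(a) Then $\omega=O(c/n_1)$.*

*(b) Suppose also that $n_0\asymp n_1$, that $n_0\to\infty$, and that $H(0,n)/\Delta\to2\sqrt t$ in probability whenever $n/n_0\to t>0$. Then $\omega\sim\Delta/n_0$.*

*Proof.* (a) Work on the event $G(n_1,1/8)\cap\{H(0,n_1)\le\Delta/4\}$. By Lemma 2(a), $H(a,b)\le\Delta/2$ for every subinterval. Lemma 2(b) then gives
$$Z(0,n_1)\le j\Delta/2-7(j-1)\Delta/8\le\Delta/2.$$
Hence
$$\mathsf P(Z(0,n_1)>\Delta/2)=o(1/c).\tag{17}$$
Since $Z(0,n_1)\le c^2$, its mean is $O(c)$. Now apply (10).

(b) Fix an integer $K\ge64$, and put $d=\lfloor n_0/K\rfloor$ and $L=K^2d$. The ratio $L/n_1$ is bounded. By (17) and subadditivity, $Z(0,L)=O(c)$ outside an event of probability $o(1/c)$. On that event it is still $O(c^2)$. So $Z(0,L)/\Delta$ is uniformly integrable.

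With probability tending to 1, the event $G(L,1/K)$ holds and
$$\big|H(id,i'd)-2\Delta\sqrt{(i'-i)/K}\big|\le\Delta/K,\qquad0\le i<i'\le K^2.$$
We work on this event. Lemma 2(c) with $n=Kd$ gives
$$Z(0,L)/\Delta\ge K(2-1/K)-(K-1)(1+1/K)\ge K-1.$$

For the upper bound, take the intervals of Lemma 2(b) and put $t_i=(b_i-a_i-1)/(Kd)$. Then $\sum_it_i<K$. Interval $i$ meets at most $Kt_i+2$ of the blocks of length $d$. By Lemma 2(a) and (b),
$$Z(0,L)/\Delta\le1+\sum_i\Big(2\sqrt{t_i+2/K}+4/K-1\Big).$$
The terms with $t_i\le1/8$ are negative, because $K\ge64$. Since $2\sqrt y-1\le y$, each other term is at most $t_i+6/K\le(1+48/K)t_i$. Thus $Z(0,L)/\Delta\le K+49$.

Taking expectations and using (10), we obtain
$$(K-1-o(1))\Delta-c\le\omega L\le(K+49+o(1))\Delta.$$
Here $L\sim Kn_0$ and $c/\Delta$ is bounded. Let $c\to\infty$ and then $K\to\infty$. ∎

*Proof of Theorem 2.* (i) Put
$$n_0=\frac{4\Delta^2}{p\lambda_1\ell(c)}\asymp\frac{c}{(\log c)^{3/2}}.$$
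If $n/n_0\to t>0$, then $p\lambda_1n/m_c\to4t(1-\alpha)^2$. Lemmas 3(a) and 4(b) give
$$\mathsf EH(0,n)\sim u(p\lambda_1n)\sim2\Delta\sqrt t.$$

The variable $H(0,n)$ depends only on the calls that begin or end in $[0,n]$. Their mean number is at most $2\lambda_1n$. Adding one call changes every staircase sum by at most 1. By (4), for each $\varepsilon>0$ there is $\kappa>0$ such that
$$\mathsf P\big(|H(0,n)-\mathsf EH(0,n)|>\varepsilon c\big)\le2e^{-\kappa(\log c)^{3/2}}=o(1/c).$$
For $n_1=\lfloor n_0/100\rfloor$ we have $\mathsf EH(0,n_1)\sim\Delta/5$. So all the hypotheses of Lemma 5 hold, and
$$\omega\sim\frac{\Delta}{n_0}=\frac{p\lambda_1}{4\Delta}\,\ell(c).$$
Since $\lambda_1/\Delta\to\alpha/((1-\alpha)\mathsf ES)$, this proves (i).

(ii) Take $n_1=\lfloor\kappa c\rfloor$ with $\kappa>0$ small enough. Lemmas 4(a) and 5(a) give $\omega=O(1)$. Theorem 1(iii) gives $\liminf\omega>0$.

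(iii) Keep this $n_1$ and put $n_0=\Delta^2/\lambda_1$. Lemmas 4(c) and 5(b) give $\omega\sim\lambda_1/\Delta\to\alpha/(1-\alpha)$. ∎

**Remark 2.** The insensitivity of (1) does not survive restarts. Constant and exponential primary service times of mean 1 give the same $\Delta$, but under (9) their thresholds differ by order $(\log c)^{3/2}$. A weaker form does survive: all continuous distributions with a given finite mean have asymptotically equal losses.

**Remark 3.** Suppose packet lengths are arbitrary positive integers, unchanged on repetition. Cutting the successful attempts into unit pieces gives a packing. So no policy can carry a secondary load above $\Delta-\omega$, and the lower bounds on the loss in Theorem 2 apply to these systems too.

## 5. Conclusion

For unit-length secondary packets, restarts lower the stability threshold of the modified Erlang loss system from $\Delta$ to $\Delta-\omega$, and no scheduling policy recovers any of this loss. Under (9), the loss is bounded exactly when primary service times are multiples of the packet length. Otherwise it is asymptotic to an explicit multiple of the matching function $\ell(c)\asymp(\log c)^{3/2}$. We have not treated non-lattice packet lengths, or the asymptotics for primary loads $\alpha\ge1$.
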